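# From Fixed Positions to In-Context Learning: How Much Must Word Pairs Move?

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous bag of words (CBOW) model, which ignores positions, can complete word analogies in context. A position-aware model trained on word pairs in fixed positions can fail at the same task. We ask how much the positions must vary before in-context learning (ICL) returns. For a masked CBOW model with unrestricted position-specific weights, we find that one slot of variation is enough, even if the paired words are never close together in training. Under the squared loss, the trained weights are voltages in an electrical network on positions, which gives an exact criterion for ICL. Every log-concave distribution of pair distances other than a point mass meets this criterion. Under label-smoothed cross-entropy with a large vocabulary, minimum cuts replace voltages, and any distance distribution supported on two or more consecutive integers succeeds. We also identify cases where ICL fails. Under the squared loss, two distances $a<b$ suffice exactly when $b-a$ divides $a-1$. Moreover, adding pairs in the prompt's own format can destroy ICL: for distances $a$ and $a+1$, failure begins sharply when the fraction of adjacent pairs reaches $3/(2a^3)$.

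## 1 Introduction

Given the prompt *Peru Lima, Kenya Nairobi, Japan*, a language model will usually continue with *Tokyo*. This ability is known as in-context learning (ICL) [Brown et al., 2020]. Training text, however, tends to look like *Japan moved its capital to Tokyo*, where the two words are five slots apart. The model must carry what it learned at one distance over to another.

Wibisono and Wang [2024] analyzed two extremes of this problem. Their Theorem 1 shows that CBOW [Mikolov et al., 2013], trained with the squared loss, completes such prompts. Distance is no obstacle there, since CBOW cannot see it. Their Theorem 7 concerns a position-aware autoregressive model trained on pairs that always open and close the sentence, and there ICL fails. This leaves a natural question: *if a model can see positions, how much must the word pairs move for ICL to arise?*

**This work.** We answer the question for CBOW with separate embeddings for every position. Nothing in this model ties one position to another. One might therefore expect it to need training sentences in which an answer directly follows its input. We show that it needs none.

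Our first results concern the squared loss. The training data define an electrical network on positions, and ICL succeeds when the voltage at the query is positive and exceeds the voltage drop across each demonstration. We prove this inequality for all totally positive placement distributions, under a connectivity and a balance condition. For example, it is enough that the corpus mixes the sentence above with ones like *Japan later moved its capital to Tokyo*, at varying offsets.

Our second result shows that the effect is not special to least squares. It also occurs under the cross-entropy loss with any positive amount of label smoothing, for every minimizer.

We then give three failed scenarios. The distances can be arithmetically incompatible with the prompt. A few prompt-formatted pairs can divert current through the network and favor a wrong answer. Finally, the training objective can prevent information from spreading between positions.

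**Summary of contributions.** We (1) characterize squared-loss ICL in position-aware CBOW by *voltages*, (2) prove that *one slot of variation* restores ICL under two losses, and (3) find a sharp threshold at which *adding data in the test format breaks ICL*.

**Related work.** Dong and Ma [2023] and Mahajan et al. [2025] showed that additive models extrapolate to unseen feature combinations when the observed combinations are suitably connected and the model class fits the target. In our problem the model generally cannot fit the target, and *the outcome depends on how training distributes the unavoidable error*. Connectivity is then insufficient, and adding observed combinations can hurt. Appendix A discusses further work and the origins of our tools.

## 2 In-context learning can arise from word pairs that are never adjacent

**Data.** Following Wibisono and Wang [2024], the vocabulary has inputs $c_{1:K}$, answers $d_{1:K}$ and fillers $r_{1:L}$, for a total of $n=2K+L$ words. A sentence has $S$ slots. Its *layout* is a random set of disjoint ordered slot pairs, drawn from a distribution that does not depend on $K$ or $L$. For each *placement* $(i,i')$ in the layout, we draw $k$ uniformly and put $c_k$ in slot $i$ and $d_k$ in slot $i'$. The other slots receive uniform fillers. These draws are independent.

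Let $\mu(i,i')$ be the probability that the layout contains $(i,i')$. We say that the data have *distance law* $\nu$ if $\mu(i,i')\propto\nu(i'-i)$ for a distribution $\nu$ on the positive integers.

**Model.** We let the center and context embeddings of CBOW depend on the slot, in the spirit of Ling et al. [2015]. With a large enough embedding dimension, the score of a word $y$ in a masked slot $j$ is
$$z(y)=\sum_{i\ne j}A_i[y,x_i],$$
where $x_i$ is the word in slot $i$ and the matrices $A_i$ are arbitrary. Each masked slot has its own matrices, so we fix $j$. The *least-squares model* is the minimizer of $\mathbb E\|z-e_{x_j}\|^2$ with the smallest Frobenius norm, where $e_w$ is the one-hot vector of $w$.

**Prompts.** A prompt has $\ell$ demonstration pairs at placements $(p_m,p'_m)$ and a query input in slot $q$. These slots are distinct and precede $j$. The remaining unmasked slots, including those after $j$, hold fillers. The $\ell+1$ pair indices are distinct, and $K\ge\ell+2$. The *standard prompt* $c\,d\,c\,d\cdots c$ has $q=j-1$ and $(p_m,p'_m)=(j-2m-1,\,j-2m)$.

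A model *answers correctly* if the query's answer has strictly the largest score. It *learns* the prompt if it answers correctly whenever $\min(K,L)$ is large enough.

**Roadmap of Section 2.** Section 2.1 solves the least-squares problem for every layout distribution. Section 2.2 uses the solution to show how little positional variation is needed.

### 2.1 The trained weights are voltages

The *placement network* has vertices $C_1,\dots,C_S$ and $D_1,\dots,D_S$, with an edge of conductance $\mu(i,i')$ between $C_i$ and $D_{i'}$. The degree of a vertex is its total conductance. We call $D_j$ the *source* and $C_j$ the *sink*.

The *voltage* $V$ is $1$ at the source, $0$ at the sink, and the weighted average of its neighbors at every other vertex. It is $0$ on components that miss the source. Equivalently, $V(v)$ is the probability that the network's random walk from $v$ reaches the source without first visiting the sink [Doyle and Snell, 1984].

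**Theorem 1 (Voltage criterion for ICL).** *Let $\Delta_m=V(C_{p_m})-V(D_{p'_m})$, and consider the condition*
$$V(C_q)>\max\{0,\Delta_1,\dots,\Delta_\ell\}.\tag{1}$$
*If (1) fails, the least-squares model does not answer correctly for any $K$ and $L$. If (1) holds and the two vertices of each demonstration lie in a common component, the model learns the prompt.*

The proof is in Appendix B, which also gives an explicit vocabulary bound for sentences with at most one pair. For uniformly shuffled sentences, $V(C_q)=(S-1)/(2S-3)$. This equals the advantage that an input gives its own answer over other answers in the position-blind solution of Wibisono and Wang [2024, Appendix B].

To see why unseen distances receive weight, suppose the training distances are 5 and 6. An input in slot $j-5$ must raise the score of its answer. Sometimes that answer is already visible in slot $j+1$, and the mask hides a filler. An answer in slot $j+1$ must therefore lower its own score. This answer also occurs with its input in slot $j-4$, which must compensate by raising the score again. The chain continues to slot $j-1$, although an input there is never paired with the masked word.

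### 2.2 In-context learning under totally positive placements

In a long prompt, a demonstration's input may stand at a familiar distance from the mask, while the query stands at an unfamiliar one. The next theorem says that the query still wins. A nonnegative matrix is *totally positive of order two* ($\mathrm{TP}_2$) if all its $2\times2$ minors are nonnegative. For $\mu$, this expresses that later inputs tend to have later answers.

**Theorem 2 (Total positivity enables ICL).** *Suppose that $\mu$ is $\mathrm{TP}_2$, that $\mu(i,i')=0$ unless $i<i'$, and that the non-isolated vertices of the placement network are connected. Suppose also that $\deg D_j>0$ and $\deg D_j\ge\deg C_j$. Then the least-squares model learns every prompt whose inputs and answers occupy non-isolated vertices.*

The degree condition says that the masked slot holds an answer at least as often as an input. The theorem places no further restriction on the number, order or spacing of the demonstrations.

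A distance law is *log-concave* if its support is an interval of integers and $\nu(g)^2\ge\nu(g-1)\nu(g+1)$. Examples include shifted uniform, binomial, Poisson and geometric laws.

**Corollary 3 (Any log-concave variation suffices).** *Let $\nu$ be log-concave with smallest distance $a\ge2$. Let $S/2<j\le S-a$, and consider prompts in slots $a+1,\dots,j-1$. If $\nu$ is a point mass, the least-squares model fails on the standard prompt. Otherwise, it learns every such prompt.*

Both proofs are in Appendix C. Among log-concave laws, fixed distances are thus the only obstacle. A corpus with distances 1000 and 1001, in any positive proportions, teaches the model to complete prompts at distance 1.

## 3 In-context learning persists under the label-smoothed cross-entropy loss

We now apply a softmax to $z$ and train with the cross-entropy loss. Label smoothing [Szegedy et al., 2016] replaces the target $e_{x_j}$ by $(1-\alpha)e_{x_j}+(\alpha/n)\mathbf 1$. Like the squared loss, it penalizes a wrong word's score for being too low. This is what drives the compensation described after Theorem 1.

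**Theorem 4 (ICL under label smoothing).** *Suppose each sentence contains either one pair or none, both with positive probability. Let the distance law have support $\{a,\dots,b\}$ with $a<b$, and let $b<j\le S-b$. Fix $\alpha\in(0,1)$ and $\kappa\ge1$. For all sufficiently large $K,L$ with $1/\kappa\le L/K\le\kappa$, the label-smoothed loss has minimizers, and each of them correctly answers every prompt in slots $a+1,\dots,j-1$.*

The proof is in Appendix D. Log-concavity is not needed here, and no rule for choosing among minimizers is involved.

Intuitively, a predicted probability cannot fall more than $\alpha/n$ below a target of $\alpha/n$. The edges of the network therefore have limited capacity in one direction. The total voltage is now about $\log n$, and as $n$ grows it drops only across minimum cuts. We list the possible minimum cuts and show that the query's answer gains an unbounded advantage over the fillers, while no other word does.

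## 4 Scenarios where varying the positions does not help

Sections 4.1 and 4.2 give failures caused by the data, both under the squared loss. Section 4.3 gives failures caused by the objective.

### 4.1 Failed scenario 1: Incompatible distances

**Proposition 5 (Two distances).** *Let the distance law have support $\{a,b\}$ with $2\le a<b$. With slots as in Corollary 3, the least-squares model learns the standard prompt if and only if $b-a$ divides $a-1$.*

The proof is in Appendix E. Table 1 starts from the distance 5 of the sentences $a_i\,pqrs\,b_i$ in Wibisono and Wang [2024].

**Table 1:** A second, equally likely training distance may or may not restore ICL. The values are exact.

| Training distances | 5 | 5, 6 | 5, 7 | 5, 8 | 5, 9 |
|---|---|---|---|---|---|
| Query voltage | 0 | 2/11 | 1 | 0 | 1 |
| Standard prompt learned | no | yes | yes | no | yes |

### 4.2 Failed scenario 2: A few pairs in the prompt's own format

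Distances $a$ and $a+1$ yield ICL, and so does distance 1 alone. We now mix them:
$$\nu(1)=\varepsilon,\qquad \nu(a)=\nu(a+1)=(1-\varepsilon)/2 .$$

**Theorem 6 (Failure of ICL: Adding adjacent pairs).** *Consider the standard prompt with $\ell\ge a\ge2$ demonstrations, in slots after $a$, with $j\le S-a$. The least-squares model learns it if $\varepsilon=0$ or $\varepsilon>1/2$. Now let $a\to\infty$ and $\varepsilon\to0$, with $S,j,\ell$ allowed to depend on $a$.*

1. *If $\limsup\varepsilon a^3<3/2$, the model learns the prompt for all large $a$.*
2. *If $\liminf\varepsilon a^3>3/2$, then for all large $a$ and all $K,L$, a demonstration's answer outscores the correct answer.*

The proof is in Appendix F. When $\varepsilon=0$, the network is a path. The part to the left of the source is a dead end at voltage 1, so no demonstration has a positive drop. Adjacent pairs add shortcuts through which this part leaks current. The model then prefers the answer to an input about $a$ slots before the mask. This resembles the fixed-position error in Theorem 7 of Wibisono and Wang [2024], but here it is caused by adding examples in the test format.

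### 4.3 Failed scenario 3: Objectives without compensation

**Proposition 7 (Failure of ICL: Other objectives).**

1. *Suppose inputs precede their answers and $\mu(j-1,j)=0$. The autoregressive least-squares model, which sees only slots before $j$, fails on the standard prompt.*
2. *In the setting of Theorem 4 with $a\ge2$ but $\alpha=0$, there are models with loss arbitrarily close to the infimum that fail on the standard prompt.*

The proof is in Appendix G. The mechanism thus relies both on seeing words after the mask and on a loss that penalizes errors in both directions.

## 5 Discussion

A position-aware model can complete word analogies without ever having seen the prompt's format. It learns that an input and its answer should cancel, and this constraint passes from position to position. Under the squared loss, the outcome depends on the shape of the distance law. Arbitrarily small log-concave variation succeeds, whereas a more diverse corpus that includes the test format can fail.

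## 6 Limitations and future work

Our results concern additive models, one relationship and the population loss, and we report no experiments. Every input appears together with its answer. Unpaired words would act as leaks in the network and weaken the transfer over long distances. Theorem 4 gives no rate, and the vocabulary it requires may be very large. Whether trained transformers transfer between distances in the same way remains open.

# Supplementary Material

## A Related work

Several studies link generalization to the structure of training data. Chan et al. [2022] and Chen et al. [2024] identified burstiness and parallel phrases as drivers of ICL. Allen-Zhu and Li [2024] found that shuffling and rewriting sentences helps knowledge extraction, and Ruoss et al. [2023] found that randomizing positions helps length generalization. *Our work determines, in a solvable model, when such variation helps and when it hurts.*

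Others explain extrapolation through graphs. Dong and Ma [2023] bounded the extrapolation error of additive models using the spectral gap of a bipartite graph. Mahajan et al. [2025] showed that well-specified additive energy models extrapolate exactly to the affine hull of the observed combinations. Lubana et al. [2024] modeled emergence as bipartite percolation. Zhang and Hashimoto [2021] related masked prediction to regression in graphical models. *Our results instead concern how a misspecified model ranks the query against the demonstrations.*

Our tools are classical. Tjur [1991] related additive least squares to electrical networks, and Minty [1960] developed the nonlinear theory. Appendix D uses the weak duality between flows and cuts of Ford and Fulkerson [1956]. Lemma 8 is a sign-change argument in the tradition of Karlin [1968]. The boundedness argument in Appendix B follows Stewart [1989].

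## B Proof of Theorem 1

**Decoupling.** Write $\mathbb R^n=\mathcal T\oplus\mathcal H_c\oplus\mathcal H_d\oplus\mathcal H_r$. Here $\mathcal T$ consists of the vectors that are constant on each of the three word types, and $\mathcal H_\tau$ consists of the sum-zero vectors supported on type $\tau$. Identify $\mathcal H_c$ and $\mathcal H_d$ with the sum-zero subspace of $\mathbb R^K$. Then $c_k$ and $d_k$ both have centered part $\xi_k=e_k-\mathbf 1/K$, and $\mathbb E\,\xi_k\xi_k^\top=\mathrm{Id}/K$ on this subspace.

Given the layout, all $\mathcal T$-parts are fixed. The centered parts have mean zero and are independent across placements and filler slots. Split each $A_i$ into blocks. The loss and the squared norm then separate into subproblems, one for each output space and each input group $\mathcal T$, $\mathcal H_c\oplus\mathcal H_d$, $\mathcal H_r$. Zero is optimal in all but three of them, because the target is uncorrelated with the inputs. We treat those three.

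**From $\mathcal H_c\oplus\mathcal H_d$ to $\mathcal H_d$.** For $i\ne j$, let $M(C_i)$ and $-M(D_i)$ be the blocks of $A_i$ acting on $\mathcal H_c$ and $\mathcal H_d$. Set $M(C_j)=0$ and $M(D_j)=\mathrm{Id}$. A placement $(i,i')$ carrying pair $k$ contributes $(M(C_i)-M(D_{i'}))\xi_k$ to the residual, also when $i=j$ or $i'=j$. The loss is
$$\frac1K\sum_{i,i'}\mu(i,i')\,\|M(C_i)-M(D_{i'})\|_F^2 .$$
This is a Dirichlet problem in each entry, and its minimum-norm solution is $M(v)=V(v)\,\mathrm{Id}$.

**From $\mathcal H_c\oplus\mathcal H_d$ to $\mathcal H_c$.** In the same way, the blocks are $-W(C_i)\,\mathrm{Id}$ and $W(D_i)\,\mathrm{Id}$, where $W$ is the voltage with source and sink exchanged. Note that $V+W$ is constant on each component.

**From $\mathcal T$ to $\mathcal T$.** Write the entry of this block for an output of type $\tau$ and an input of type $\tau'$ as $\theta_\tau(i,\tau')/|\tau|$. Then $\theta_\tau$ is a least-squares regression of the indicator that $x_j$ has type $\tau$ on the types of the other slots. Its solution set $\theta^0+\mathcal N$ is an affine space that does not depend on $K$ or $L$.

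The Frobenius norm selects the point that minimizes $\sum_h w_h\theta_h^2$, for some positive weights depending on $K,L$. This point satisfies $\sum_hw_h\theta_h\zeta_h=0$ for all $\zeta\in\mathcal N$. Such points form a bounded set. Otherwise $\theta/\|\theta\|$ would converge along a sequence to a nonzero $\zeta\in\mathcal N$, and the sum would eventually be positive. Hence this block adds $O(1/\min(K,L))$ to each score, and it adds the same amount to all words of one type.

**Scores.** Up to a term common to all answer words, the query's answer scores $V(C_q)$, the $m$-th demonstration's answer scores $\Delta_m$, and every other answer scores $0$. So (1) is necessary.

Conversely, suppose each demonstration lies in one component. Up to $O(1/\min(K,L))$, the answer words score as just listed. The $m$-th demonstration's input scores $W(D_{p'_m})-W(C_{p_m})=\Delta_m$, the query scores $-W(C_q)\le0$, and all other words score $0$. So (1) is sufficient. ∎

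**An explicit bound.** Suppose sentences have at most one pair and have none with probability $p_0>0$. Suppose also that both terminals and all prompt vertices lie in one component, and let $I$ be the energy of $V$.

In the type regression for $d$, let $\beta$ be the prediction on an all-filler context. The remaining parameters solve the Dirichlet problem with sink value $\beta$, whose solution is $\beta+(1-\beta)V$. The loss is $p_0\beta^2+I(1-\beta)^2$, so $\beta\in[0,1]$. The prediction on the prompt is
$$\beta+(1-\beta)V(C_q)+\sum_m\big((1-\beta)\Delta_m-\beta\big),$$
which is at most $\ell+1$ in absolute value. The same bound holds for type $c$, and the three type predictions sum to 1. Centering the $\xi_k$ contributes at most $(\ell+1)/K$. Each error term above is therefore at most $(2\ell+3)/\min(K,L)$. If (1) holds with margin $\gamma$, then $\min(K,L)>(4\ell+6)/\gamma$ suffices.

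## C Proofs of Theorem 2 and Corollary 3

Delete the isolated vertices. If the sink was isolated, then $V\equiv1$ and (1) holds. Otherwise, define the total current
$$I=\sum_{i'}\mu(j,i')V(D_{i'})=\sum_i\mu(i,j)\big(1-V(C_i)\big)>0 .$$
We use the *mirror symmetry*, which reverses the slots and exchanges inputs with answers. It preserves total positivity, connectivity and the condition $i<i'$. It also exchanges source and sink.

**Lemma 8.** *We have $V(C_i)\ge I/\deg C_j$ for $i<j$, and $V(C_i)\le I/\deg C_j$ for $i>j$. Also, $1-V(D_i)\le I/\deg D_j$ for $i<j$.*

*Proof.* Let $\Lambda=\operatorname{diag}(\deg C_i)$ and $Q=\mu\operatorname{diag}(\deg D_i)^{-1}\mu^\top$. The matrix $Q$ is positive semidefinite with row sums $\deg C_i$. It is $\mathrm{TP}_2$ by the Cauchy–Binet formula.

Put $v_i=V(C_i)$. Each $V(D_{i'})$ is the weighted average of its neighbors, except that the source exceeds this average by $I/\deg D_j$. Hence
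$$\sum_{i'}\mu(i,i')V(D_{i'})=(Qv)_i+s_i,\qquad s_i=\mu(i,j)\,I/\deg D_j .$$
The left side equals $v_i\deg C_i$ for $i\ne j$, and it equals $I$ for $i=j$. Moreover, $s\ge0$, and $s_i=0$ for $i\ge j$. Setting $F_i=v_i-I/\deg C_j$ gives
$$(\Lambda F)_i=(QF)_i+s_i\quad(i\ne j),\qquad (QF)_j=0 .$$
We use the last equation to eliminate $F_j$. On the indices other than $j$, we obtain
$$(\Lambda-Q')F=s,\qquad Q'_{ik}=Q_{ik}-Q_{ij}Q_{jk}/Q_{jj}.$$

If $i$ and $k$ lie on the same side of $j$, then $Q_{jj}Q'_{ik}$ is a $2\times2$ minor of $Q$. If they lie on opposite sides, it is the negative of a minor. With $\Sigma=\operatorname{diag}(\operatorname{sign}(j-i))$, the matrix $R=\Lambda^{-1}\Sigma Q'\Sigma$ therefore has nonnegative entries.

Let $Q_{-j}$ be $Q$ without row and column $j$. In the semidefinite order, $0\preceq Q'\preceq Q_{-j}\prec\Lambda$. The first two relations hold because $Q'$ is a Schur complement. The last holds because $\Lambda-Q_{-j}$ is the Laplacian of a connected graph with one row and column deleted. So $R$ has spectral radius below 1. Since $\Sigma s=s$,
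$$\Sigma F=\sum_{t\ge0}R^t\Lambda^{-1}s\ \ge\ 0 .$$
This proves the first two claims, without using the inequality between the degrees. The third claim is the mirror image of the second. ∎

**Proof of Theorem 2.** Lemma 8 gives $V(C_q)>0$. For each demonstration $(p,p')$, it also gives
$$V(C_q)\ge\frac I{\deg C_j}\ge\frac I{\deg D_j}\ge1-V(D_{p'})\ge V(C_p)-V(D_{p'}).$$
The last inequality is strict unless $V(C_p)=1$. In that case we show that $V(D_{p'})=1$, so the drop is zero.

A vertex has voltage below 1 exactly when it can reach the sink while avoiding the source. Following a shortest path from $C_p$ to the source, we therefore find a neighbor $C_h$ of the source with $V(C_h)=1$.

Suppose $V(D_{p'})<1$. Take a path from $D_{p'}$ to the sink that avoids the source, and extend it to a neighbor of the sink, whose slot exceeds $j$. Since $p'<j$, some $C_i$ on this walk has neighbors $D_{i_1},D_{i_2}$ with $i_1<j<i_2$. All three have voltage below 1, so $i\ne h$. Total positivity gives
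$$\mu(h,i_1)\mu(i,j)\ge\mu(h,j)\mu(i,i_1)>0\quad\text{if }h<i,$$
$$\mu(i,j)\mu(h,i_2)\ge\mu(i,i_2)\mu(h,j)>0\quad\text{if }h>i .$$
Either way, $C_h$ has a neighbor with voltage below 1, which contradicts $V(C_h)=1$. Thus (1) holds, and Theorem 1 applies. ∎

**Proof of Corollary 3.** If $\nu$ is a point mass, the query's component is $\{C_{j-1},D_{j-1+a}\}$. It misses the source, so $V(C_{j-1})=0$.

Otherwise $a$ and $a+1$ are in the support, and the path
$$D_{a+1},\,C_1,\,D_{a+2},\,C_2,\,\dots,\,D_S,\,C_{S-a}\tag{2}$$
contains all non-isolated vertices, including those of the prompt. Log-concavity gives $\nu(g_1)\nu(g_2)\ge\nu(g_0)\nu(g_3)$ whenever $g_0\le g_1,g_2\le g_3$ and $g_1+g_2=g_0+g_3$. Hence $\mu$ is $\mathrm{TP}_2$. Finally, $\deg D_j$ and $\deg C_j$ are proportional to $\nu([1,j-1])$ and $\nu([1,S-j])$, and $j-1\ge S-j$. Theorem 2 applies. ∎

## D Proof of Theorem 4

Delete the isolated vertices. The remaining network is connected by (2). All constants below are independent of $K$ and $L$.

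Call a vertex set $Z$ *admissible* if it contains the sink, contains neither the source nor any neighbor of the source, and contains all neighbors of each of its $D$-vertices. Its *weight* $\mu(\partial Z)$ is the total conductance of the edges leaving it. For $j-a<t\le j$, let
$$H_t=\{C_i:i\ge t\}\cup\{D_i:i\ge t+b\}.$$

**Lemma 9.** *The sets $H_t$ are admissible and have equal weights. Every admissible set of minimum weight is either $\{C_j\}$ or some $H_t$.*

*Proof.* Admissibility is immediate. The edges leaving $H_t$ are the placements $(i,i+g)$ with $t\le i<t+b-g$. Their total weight is proportional to $\sum_g\nu(g)(b-g)$, which does not depend on $t$.

Let $Z$ have minimum weight, and split the slots of its $C$-vertices into maximal runs of consecutive integers. The neighbors of a $D$-vertex have consecutive slots, so each $D$-vertex of $Z$ is attached to a single run. Each run, with its attached vertices, contributes positive weight by connectivity. Runs that miss $j$ could be deleted, so there is just one run $[t,t']$. It satisfies $j-a<t\le j$, because $C_{j-a}$ is a neighbor of the source.

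If $Z$ has no $D$-vertex, its weight is a sum of degrees, and so $Z=\{C_j\}$. Otherwise, its $D$-vertices have slots at least $t+b$. It follows that $t'\ge t+b-a$ and $\partial H_t\subseteq\partial Z$. Minimality forces $\partial Z=\partial H_t$. The network is connected and both sets contain the sink, so $Z=H_t$. ∎

**Step 1: Symmetry.** Up to a constant, the loss is $\mathbb E\,\mathrm{KL}(\pi\|P)$. Here $P$ is the prediction, and $\pi$ is the conditional mean of the smoothed target given the context. Each $\pi$ has full support. The loss is therefore strictly convex and coercive in the training logits, taken modulo constants. So minimizers exist, and they all agree on the training contexts.

These predictions inherit the symmetries of the problem, namely relabeling the pairs and permuting the fillers in any single slot, including slot $j$. Write $P_0,\pi_0$ for an all-filler context and $P_{k,e},\pi_{k,e}$ for pair $k$ at placement $e$.

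**Step 2: A priori bounds.** Consider the model with logits $\log\pi_0$, to which we add $(\#c_k-\#d_k)\log n$ at $d_k$ and the negative of this at $c_k$, counting visible words. It is exact unless the mask hides a member of a pair. In that case its normalizer is at most 2, and
$$\mathrm{KL}(\pi\|P)\le\log(2/\alpha)+(\alpha/n)\log n=O(1).$$
By optimality and symmetry, a minimizer has divergence $O(1)$ on every training context.

For any set $B$ of words, $\mathrm{KL}(\pi\|P)\ge\pi(B)\log(1/P(B))-\log2$. Thus $P(B)=\Theta(1)$ whenever $\pi(B)=\Theta(1)$. We apply this to the fillers, the other inputs and the other answers, using $K\asymp L$. By symmetry,
$$P_0(y)=\Theta(1/n)\ \text{ for all }y,\qquad P_{k,e}(y)=\Theta(1/n)\ \text{ for }y\notin\{c_k,d_k\}.\tag{3}$$
Taking $B=\{d_k\}$ also gives $P_{k,e}(d_k)=\Theta(1)$ on the edges at the source.

**Step 3: Potentials and flows.** Normalize the weights so that the output $r_1$ always has weight zero. For $i\ne j$, set
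$$u_k(C_i)=A_i[\cdot,c_k]-A_i[\cdot,r_1],\qquad u_k(D_i)=A_i[\cdot,r_1]-A_i[\cdot,d_k],$$
and set $u_k=0$ at both terminals. By Step 1, all fillers in a slot have the same weights. Hence, for $e=(i,i')$,
$$\log\frac{P_{k,e}(y)}{P_{k,e}(r_1)}=\log\frac{P_0(y)}{P_0(r_1)}+u_k(C_i)[y]-u_k(D_{i'})[y].$$
By (3) and connectivity, $u_k(v)[y]=O(1)$ for $y\notin\{c_k,d_k\}$.

Define $U(v)=u_k(v)[d_k]$, except that $U(D_j)=\log n$. By symmetry and connectivity, $U$ depends neither on $k$ nor on the minimizer. It changes by $O(1)$ along edges at the source. On every other edge, $x_e=(n/\alpha)P_{k,e}(d_k)$ satisfies
$$\log x_e=U(C_i)-U(D_{i'})+O(1).\tag{4}$$

Define the flow $\phi_e=(n/\alpha)\,\mu(e)\big(\pi_{k,e}(d_k)-P_{k,e}(d_k)\big)$. Away from the source, $\phi_e=\mu(e)(1-x_e)$. Optimality in $A_i[d_k,c_k]$ and $A_i[d_k,d_k]$ says that $\sum_{e\ni v}\phi_e=0$ at each nonterminal vertex $v$. At the $D$-vertices, this gives $x_e=O(1)$. Consequently,
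$$U(C_i)\le U(D_{i'})+O(1)\quad\text{on every edge.}\tag{5}$$
The flow sums at the sink and at the source both equal $J=\sum_e\phi_e$. For an admissible $Z$, add the flow sums at its $C$-vertices and subtract those at its $D$-vertices. This gives
$$J=\sum_{e\in\partial Z}\mu(e)(1-x_e)<\mu(\partial Z).\tag{6}$$

**Step 4: Unbounded drops occur only across minimum cuts.** Suppose the theorem fails along a sequence with $K,L\to\infty$. Pass to a subsequence on which the prompt's slots are fixed and every difference $U(v)-U(w)$ converges in $[-\infty,\infty]$. Call a nonempty proper vertex set $Z$ a *level set* if $U(v)-U(w)\to\infty$ for all $v\notin Z$ and $w\in Z$.

Let $Z$ be a level set. No edge at the source lies in $\partial Z$. By (5) and (4), each edge of $\partial Z$ has its $C$-end in $Z$ and satisfies $x_e\to0$. The summation used for (6) now gives
$$J\,\big(\mathbf 1[C_j\in Z]-\mathbf 1[D_j\in Z]\big)\to\mu(\partial Z)>0 .$$
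So $Z$ contains exactly one terminal. It is the sink, since $U(C_j)=0$ and $U(D_j)=\log n$. Thus $Z$ is admissible and $J\to\mu(\partial Z)$. By (6), $Z$ has minimum weight.

One level set is $Z_0=\{v:U(v)\not\to\infty\}$, so $J$ converges to the minimum weight. By (6) again, $x_e\to0$ on the boundary of every admissible set of minimum weight. We draw three conclusions.

(a) *$U$ is bounded below.* Otherwise $\{v:U(v)\to-\infty\}$ would be a level set without the sink.

(b) *$U(C_i)-U(D_{i'})$ is bounded above if $i'<j$ or $i>j$.* Otherwise some level set would contain $D_{i'}$ but not $C_i$. By Lemma 9, it would be some $H_t$. However, $H_t$ contains no $D_{i'}$ with $i'<j$, and it contains every $C_i$ with $i>j$.

(c) *$U(C_q)\to\infty$ for $q<j$.* Otherwise $Z_0=H_t$ for some $t<j$, and then $H_j$ also has minimum weight. The edge $e=(j,j+b-1)$ leaves $H_j$, so $x_e\to0$. By (4), $U(D_{j+b-1})\to\infty$. This contradicts $D_{j+b-1}\in H_t=Z_0$.

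**Step 5: Logits on the prompt.** By Step 3, the query's answer has logit $U(C_q)+O(1)$, which tends to infinity by (c). A demonstration's answer has logit $U(C_{p_m})-U(D_{p'_m})+O(1)$, which is bounded above by (b).

The assumptions on the training data are invariant under the mirror symmetry. The mirrored potential is $U'(v)=-u_k(v)[c_k]$ at nonterminal vertices, and the mirrored prompt lies after the mask. The query word has logit $-U'(C_q)+O(1)$. A demonstration's input has logit $U'(D_{p'_m})-U'(C_{p_m})+O(1)$. These are bounded above by the mirror images of (a) and of the case $i>j$ of (b).

All other words have logit $O(1)$, uniformly. The model therefore eventually answers correctly, a contradiction. ∎

## E Proof of Proposition 5

Let $g=b-a$. The case $g=1$ follows from Corollary 3. With equal probabilities, the path (2) has $2a+1$ equal edges between source and sink, and the query is two edges from the sink. Its voltage is $2/(2a+1)$.

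Let $g\ge2$. Label $D_i$ by $i\bmod g$ and $C_i$ by $(i+a)\bmod g$. Edges preserve labels, and non-isolated vertices $D_i,D_{i+g}$ share the neighbor $C_{i-a}$. So the non-isolated vertices with a given label form one component.

If $a\not\equiv1\pmod g$, the query is outside the source's component and has voltage 0. If $a\equiv1\pmod g$, the query is in the source's component and the sink is not. Then $V$ is 1 on that component and 0 elsewhere. Each demonstration lies within one component, so $V(C_q)=1$ and all $\Delta_m=0$. Theorem 1 completes the proof. ∎

## F Proof of Theorem 6

Vertices outside the path (2) have at most one edge and carry no current, so we delete them. Give $D_{j+t}$ the coordinate $2t$ and $C_{j-a+t}$ the coordinate $2t+1$, and put $N=2a-1$.

After rescaling, consecutive integers are joined with conductance 1. Each even $x$ is also joined to $x+N$, if present, by a *chord* of conductance $\eta=2\varepsilon/(1-\varepsilon)$. The source is $0$, the query is $N$, and the sink is $N+2$. The path contains $[-2N,N+2]$, and
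$$\Delta_m=V(N-4m)-V(-4m).$$
Let $m^*\le\ell$ satisfy $N<4m^*\le N+3$. By Theorem 1 and the scores in Appendix B, it suffices to compare $V(N)$ with the $\Delta_m$.

If $\varepsilon=0$, then $V=1$ at negative coordinates, so $\Delta_m\le0<V(N)$. In general, the walk from a prompt input takes its chord with probability at least $\varepsilon$. Hence $V(N)\ge\varepsilon$ and $\Delta_m\le1-\varepsilon$, which settles $\varepsilon>1/2$.

For the asymptotic claims, let $\rho=\eta N^2$. In part 1 we have $\rho\to0$. In part 2, after passing to subsequences, either $\rho\to0$ or $\rho$ is bounded away from zero.

**Case 1: $\rho\to0$.** For $0<x<N+2$, the second difference of $V$ is a chord current, which has absolute value at most $\eta$. The Green function of this interval satisfies $G(x,y)\le\min(x,N+2-x)$. Therefore
$$\Big|V(x)-1+\frac{x}{N+2}\Big|\le\eta(N+1)\min(x,N+2-x).\tag{7}$$
In particular, $V(N)=(2+o(1))/N$.

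For $k\ge1$, let $J_k=V(-k+1)-V(-k)$. Conservation of current on $\{x\le-k\}$ gives
$$J_k=\eta\sum_{\substack{x\text{ even, in the path}\\-k-N<x\le-k}}\big(V(x)-V(x+N)\big).$$
Thus $|J_k|\le\eta N$. It follows that $V=1-O(\rho)$ on $[-N,0]$, and that a chord with both ends nonpositive has drop $O(\rho)$. By (7), a chord starting at $-N<x<0$ has drop $(x+N)/(N+2)+O(\rho)$. Substituting, we get, uniformly in $k$,
$$J_k=\eta\Big(\frac{(N-k)_+^2}{4N}+O(1+\rho N)\Big).$$

Since $V\le V(0)$, each $\Delta_m$ is bounded by a sum of at most $N$ distinct terms $J_k$. Hence $\Delta_m\le(1+o(1))\rho/12$, uniformly in $m$. Also,
$$\Delta_{m^*}=\sum_{k=4m^*-N+1}^{4m^*}J_k=(1+o(1))\frac{\rho}{12}.$$
We conclude that
$$\frac{\max_m\Delta_m}{V(N)}=(1+o(1))\frac{\eta N^3}{24}=(1+o(1))\,\frac23\,\varepsilon a^3 .$$
This proves both parts in this case.

**Case 2: $\rho$ is bounded away from zero.** Since $\eta\to0$, the walk takes no chord during any fixed number of steps, with probability tending to 1. Simple random walk is recurrent. The query is at distance 2 from the sink, and $N-4m^*$ is within distance 3 of the source. Hence $V(N)\to0$ and $V(N-4m^*)\to1$. It remains to show that the walk from $x_0=-4m^*$ reaches the sink before the source with probability bounded away from zero.

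Let $t=\lfloor\min(N/10,\eta^{-1/2})\rfloor$. Then $t\to\infty$, and $\eta t^2$ is at most 1 and bounded away from zero. Consider the following route, which uses exactly two chords.

1. Stay within $4t$ of $x_0$. At an even time in $[t^2,2t^2]$, be within $t/2$ of $x_0-2t$ and take the chord. This lands at an odd vertex within $t/2+3$ of $-2t$.
2. Stay within $t/2$ of that vertex for an odd number of steps, at most $t^2$, and then take the chord. This lands within $t+3$ of $N-2t$.
3. Reach $N+2$ in at most $t^2$ steps, staying within $4t$ of the landing point.

For large $a$, this route avoids the source. In each stage, simple random walk meets the requirements on the trajectory with probability bounded away from zero, uniformly over the allowed times. This follows from Donsker's invariance principle.

A chord-free trajectory of $h\le2t^2$ steps has probability at least $(2+\eta)^{-h}\ge e^{-1}2^{-h}$ in the network. In each of the first two stages there are $\Theta(t^2)$ mutually exclusive times for taking the chord, and the chord step has probability $\eta/(2+\eta)$. So every stage has probability bounded away from zero. Hence $\Delta_{m^*}$ is bounded away from zero, while $V(N)\to0$. ∎

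## G Proof of Proposition 7

For part 1, repeat the argument of Appendix B with $A_i=0$ for $i>j$. Every vertex with slot after $j$ is now held at voltage 0. All neighbors of $C_{j-1}$ are of this kind, so $V(C_{j-1})=0$. The correct answer therefore ties with any answer word whose pair is absent from the prompt.

For part 2, let $\#'c_k$ count the visible copies of $c_k$ outside slot $j-1$. Give the fillers logit 0, and for $B>0$ set
$$z(d_k)=-B+2B(\#'c_k-\#d_k),\qquad z(c_k)=-B+2B(\#d_k-\#c_k).$$
Since $a\ge2$, a masked answer never has its input in slot $j-1$ during training. So a masked member of a pair has logit $B$, and every other input or answer has logit at most $-B$. As $B\to\infty$, the predictions converge to the true conditional distributions, and the loss converges to its infimum. On the standard prompt, the correct answer has logit $-B$ and loses to every filler. ∎
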